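# On replacing a private sample with the help of public unlabeled data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summary statistics and public unlabeled data are known to suffice for kernel regression at the minimax rate. We ask whether they can replace the private sample for every purpose. A differentially private mechanism receives $m$ labeled records and $n$ public unlabeled points. It must output $m$ records whose joint law is close in total variation to that of a real sample. For Gaussian noise, general Mercer kernels and an unknown marginal distribution, we determine the optimal worst-case distance, up to logarithmic factors, under the usual source and capacity conditions. At a fixed privacy level there are three regimes. If $n<m$, the distance tends to one. If $n=m$, it tends to zero exactly when the source exponent exceeds $1/2$. A surplus of $m/\log m$ public points then lowers it by a further power of $m$, and is as good as exact knowledge of the marginal distribution. The optimal rates are attained in polynomial time.

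**Keywords:** semi-supervised learning, summary statistics, differential privacy, synthetic data, minimax rates

**Mathematics Subject Classification 2020:** 68T05, 68P27, 62B15, 62G08

## 1 Introduction

A kernel predictor is a combination of kernel functions centered at the training inputs, so publishing it discloses those inputs. Qin and Guo [20] proposed a remedy called LESS. The holders of the labeled data release only summary statistics, and the predictor is built on public unlabeled points. They proved that LESS attains the minimax rate, and left the analysis of a noisy version open. Their motive, which is to make private data usable for research, goes beyond prediction. A researcher holding the raw sample would also test hypotheses, build confidence bands and compare methods. A rate of convergence says nothing about these tasks.

In this paper we look for a differentially private *synthetic sample* with the same size, and almost the same joint law, as the real one. Every procedure can be run on such a sample without modification, and keeps its guarantees. Our findings are as follows.

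- We determine the smallest achievable total variation distance, as a function of the sample size and the privacy level, up to logarithmic factors.
- Exactly $m$ public points are necessary and sufficient for this distance to vanish. A vanishing fraction of extra points improves the exponent, and further points do not.
- The optimal mechanisms run in polynomial time and use the private records only through noisy additive statistics.

Let $X$ be a compact metric space, and let $K$ be a Mercer kernel on $X$ with $K(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H_K$. The private sample $\mathbf z=\{(x_j,y_j)\}_{j=1}^m$ has law $\rho^m$. The public sample $\mathbf u=\{u_i\}_{i=1}^n$ is independent of it and has law $\rho_X^n$, where $\rho_X$ is the marginal of $\rho$. A mechanism $\mathcal M$ maps $(\mathbf z,\mathbf u)$ to a random $\tilde{\mathbf z}\in(X\times\mathbb R)^m$. It is *$(\varepsilon,\delta)$-private* [12] if
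$$\mathbb P(\mathcal M(\mathbf z,\mathbf u)\in A)\le e^\varepsilon\,\mathbb P(\mathcal M(\mathbf z',\mathbf u)\in A)+\delta$$
for every $\mathbf u$, every event $A$, and all $\mathbf z,\mathbf z'$ that differ in one record. Inputs and labels are both protected.

For $k$ points $\mathbf x$, write $S_{\mathbf x}f=(f(x_j))_{j=1}^k$, so that $S_{\mathbf x}^T\mathbf e=\sum_je_jK_{x_j}$. Write $[t]_B$ for $t$ clipped to $[-B,B]$, coordinatewise for vectors. The letter $G$, with any decoration, denotes an independent standard Gaussian on the relevant separable Hilbert space, that is, a sequence of i.i.d. $N(0,1)$ coordinates. Put
$$B=\log m,\qquad \sigma=4\varepsilon^{-1}\sqrt{\log(2/\delta)},\qquad \kappa=\sigma^{-2}\log^{-10}m .$$
The following three routines act on $k\in\{\lfloor m/2\rfloor,\lceil m/2\rceil\}$ labeled records.

**The pilot.** Take $k$ unlabeled points $\mathbf u$. Let $(\lambda_i^{\mathbf u},\phi_i^{\mathbf u})$ be the eigenpairs of $L_K^{\mathbf u}=\frac1kS_{\mathbf u}^TS_{\mathbf u}$, orthonormal in $\mathcal H_K$. With independent $g_i\sim N(0,1)$ and $\lambda$ as in (4) below, set
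$$\hat f=\sum_{i:\ \lambda_i^{\mathbf u}\ge\lambda}\frac{d_i+2B\sigma g_i/k}{\lambda_i^{\mathbf u}+\lambda}\,\phi_i^{\mathbf u},\qquad d_i=\frac1k\sum_{j=1}^k[y_j]_B\,\phi_i^{\mathbf u}(x_j).\tag{1}$$
This is LESS with noise added to its summary statistic.

**Algorithm Relabel.** This routine takes a pilot $\hat f$ and labels exactly $k$ public points. Let $T=m^2$, $\tau=\kappa/T$ and $\mathbf e_0=(y_j-\hat f(x_j))_j$. For $t=1,\dots,T$ compute
$$p_t=G_t+\sqrt{\tau/2}\,S_{\mathbf x}^T[\mathbf e_{t-1}]_B,\qquad \mathbf e_t=\mathbf e_{t-1}-\sqrt{2\tau}\,S_{\mathbf x}p_t,\qquad o_t=p_t+\sqrt{\tau/2}\,S_{\mathbf x}^T[\mathbf e_t]_B,\tag{2}$$
and $V_t=\sqrt{1-t/T}\,o_t+\sqrt{t/T}\,G_t'$. With $\mathbb K=S_{\mathbf u}S_{\mathbf u}^T$, define $\mathcal J:\mathbb R^k\to(\mathcal H_K)^T$ by
$$(\mathcal J\mathbf v)_t=\sqrt{\tau/2}\,S_{\mathbf u}^T(2I-\tau\mathbb K)(I-\tau\mathbb K)^{t-1}\mathbf v .$$
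Summing a geometric series gives
$$\mathcal J^*\mathcal J=(I-\tau\mathbb K/2)\big(I-(I-\tau\mathbb K)^{2T}\big)\preceq I.\tag{3}$$
The public points receive the labels $S_{\mathbf u}\hat f+\mathcal J^*V+(I-\mathcal J^*\mathcal J)^{1/2}\mathbf g$, where $\mathbf g\sim N(0,I_k)$.

Informally, noisy gradient descent moves the signal from the private residuals into a white noise sequence. The same dynamics, reversed on the public design, move it into the new labels.

**Algorithm Exchange.** This routine takes a pilot $\hat f$ and $k+\lfloor k/\log m\rfloor$ public points, and discards a few of them. Let $\mathcal H=\mathcal H_K\oplus\mathsf{HS}(\mathcal H_K)$ and
$$\Phi(x,y)=\big([y-\hat f(x)]_BK_x,\ K_x\otimes K_x\big)\in\mathcal H,\qquad\|\Phi\|\le2B .$$
Choose the integer $J$ with $k/\log^3m<2^J\le2k/\log^3m$. Put $\alpha_0=1$ and $\alpha_l=1-2^{1-l}$ for $1\le l\le J$. Let $k_0=\lceil k/\log^2m\rceil$ and $w=\log^{-2}m$.

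Place the $k$ private records in a queue. Initialize registers $U_l=\sqrt\kappa\,G_l$ for $0\le l\le J$, and draw $t_0$ uniformly from $\{1,\dots,k_0\}$. For $t=t_0,\dots,k+k_0-1$, do the following.

- **(E1)** Replace each $U_l$ by $\alpha_lU_l+\sqrt{\kappa(1-\alpha_l^2)}\,G_{l,t}$.
- **(E2)** Remove the first record $z_t$ of the queue and add $\kappa\Phi(z_t)$ to every register. Put $W_t=\sum_lU_l$ and $\Lambda_t(z)=\langle W_t,\Phi(z)\rangle-\frac{\kappa(J+1)}2\|\Phi(z)\|^2$.
- **(E3)** Propose $z'=(u,\hat f(u)+g)$, where $u$ is the next unused public point and $g\sim N(0,1)$. Accept with probability $\exp([\Lambda_t(z')]_w-w)$, and repeat until acceptance. Append $z'$ to the queue and subtract $\kappa\Phi(z')$ from every register.

Output the final queue, which contains no private record. If the public points run out, output a fixed sample.

**The mechanism.** Split $\mathbf z=(\mathbf z_1,\mathbf z_2)$ into halves, and split $\mathbf u=(\mathbf u_1,\mathbf u_2)$ accordingly. Compute a pilot from $(\mathbf z_1,\mathbf u_1)$, and use it in one of the two algorithms to turn $(\mathbf z_2,\mathbf u_2)$ into $\tilde{\mathbf z}_2$. Compute a second pilot from $\tilde{\mathbf z}_2$ and its own inputs, and use it to turn $(\mathbf z_1,\mathbf u_1)$ into $\tilde{\mathbf z}_1$. Output $(\tilde{\mathbf z}_1,\tilde{\mathbf z}_2)$.

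Section 2 states the results. Section 3 discusses implementation and earlier work, and Section 4 contains the proofs.

## 2 Main Results

Let $L_K=\int K_x\otimes K_x\,d\rho_X$, acting on $\mathcal H_K$, and let $\mathcal N(t)=\mathsf{Trace}(L_K(L_K+tI)^{-1})$. Fix $1/2\le r\le1$, $0<s\le1$ and $C_1,R\ge1$.

**(A1)** *$\mathcal N(t)\le C_1t^{-s}$ for all $t>0$.*

**(A2)** *The regression function is $f_\rho=L_K^{r-1/2}g$ for some $g\in\mathcal H_K$ with $\|g\|_K\le R$.*

**(A3)** *Given $x$, the label has law $N(f_\rho(x),1)$.*

The first two are the capacity and source conditions of [20]. The error of a mechanism is
$$\Delta(\mathcal M)=\sup_\rho\ \mathrm{TV}\big(\mathrm{Law}(\mathcal M(\mathbf z,\mathbf u)),\rho^m\big),$$
where the supremum is over all $\rho$ that satisfy (A1)–(A3). Put
$$\lambda=m^{-\frac1{2r+s}},\qquad \gamma=\lambda^{r-1/2}=m^{-\frac{2r-1}{4r+2s}},\qquad \eta=\varepsilon^{-2r}m^{-(r-1/2)}.\tag{4}$$

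Throughout, $0<\varepsilon\le1$, $0<\delta\le m^{-2}$ and $m\ge m_0$. The constants $m_0,C,c>0$ depend only on $r,s,C_1,R$. We write $a\lesssim b$ for $a\le C\log^C(1/\delta)\,b$.

**Theorem 2.1.** *For every $(X,K)$ and $n\ge m$, there is an $(\varepsilon,\delta)$-private polynomial-time mechanism with*
$$\Delta(\mathcal M)\lesssim\begin{cases}\eta+\gamma,& n\ge m,\\[2pt] \eta+\gamma^2/\varepsilon,& n\ge m+m/\log m.\end{cases}$$

**Theorem 2.2.** *For every $m,n,\varepsilon,\delta$ as above, and each of the following bounds that applies, there is a pair $(X,K)$ on which every $(\varepsilon,\delta)$-private mechanism satisfies it:*
$$\Delta(\mathcal M)\ge\begin{cases}1-8/m,& n<m,\\[2pt] c\min\{1,\ \eta+\gamma/\log m\},& n=m,\\[2pt] c\min\{1,\ \eta+\gamma^2/(\varepsilon\log m)\},& \text{all } n.\end{cases}$$
*The last bound holds even if the mechanism is told $\rho_X$.*

Write $\Delta^*=\sup_{(X,K)}\inf_{\mathcal M}\Delta(\mathcal M)$, with the infimum over $(\varepsilon,\delta)$-private mechanisms. Substituting into the two theorems gives the following.

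**Corollary 2.3.** *Let $\delta=m^{-2}$. If $n\ge m$ and $\varepsilon=m^{-\beta}$ with $\beta\ge0$, then $\Delta^*\to0$ if and only if $\beta<(2r-1)/(4r)$. For fixed $\varepsilon$, up to logarithmic factors,*
$$\Delta^*\asymp\begin{cases}1,&n<m,\\[2pt] m^{-\frac{2r-1}{2(2r+s)}},&n=m,\\[2pt] m^{-\frac{2r-1}{\max\{2,\,2r+s\}}},&n\ge m+m/\log m.\end{cases}$$

**Remark 2.4.** Passing from $\mathbf z$ to $\tilde{\mathbf z}$ changes the level and power of any test, and the coverage of any confidence set, by at most $\Delta(\mathcal M)$. The same holds for any risk with loss in $[0,1]$. In particular, kernel ridge regression can be fitted to $\tilde{\mathbf z}$ and published in its usual expansion, which now involves only public points. When $2r+s\ge2$, the small surplus of public points squares the error. For $r=s=1$, it falls from $m^{-1/6}$ to $m^{-1/3}$.

**Remark 2.5.** We do not determine the rate in the window $m<n<m+m/\log m$. Also, (A3) is stronger than the moment condition in [20]. Some knowledge of the noise law is unavoidable. Indeed, the proof of Lemma 4.8, with the hidden tags used as noise magnitudes, shows that bounded noise of unknown law forces $\Delta(\mathcal M)\ge1-8/m$ for every $n$.

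## 3 Discussions and Comparisons

### 3.1 Implementation

Each Gaussian vector is used only through its inner products with $O(m)$ known vectors. In Relabel these are the $K_{x_j}$ and $K_{u_i}$. In Exchange they are the features of the private records and of the proposals, whose labels can be drawn in advance. For residuals $e,e'$,
$$\langle\Phi(z),\Phi(z')\rangle=[e]_B[e']_BK(x,x')+K(x,x')^2.$$
Both algorithms therefore reduce to polynomially many kernel evaluations, Gaussian draws and operations on matrices of size $O(m)$. This is the meaning of polynomial time in Theorem 2.1.

Relabel reads the private data only through sums $\sum_j[e_j]_BK_{x_j}$, which are the statistics of LESS applied to residuals. Exchange reads them only through weighted sums of the $\Phi(z_j)$. As in [20], the records may thus be divided arbitrarily among sources, provided a trusted aggregator adds the noise. Unlike LESS, the protocol has more than one round.

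### 3.2 Earlier work

The result of [20] concerns one estimator and one loss. It uses $n\ge\max\{m,m^{2/(2r+s)}\}$ public points and gives no formal privacy guarantee. Li, Cai and Li [16] showed that first-order summary statistics lose efficiency in linear regression, even with unlimited unlabeled data. For $r>1/2$, Theorem 2.1 removes the loss for all procedures at once, with $n=m$ and with differential privacy.

Most theory for private synthetic data controls a class of queries or a kernel mean embedding [3, 10]. In [3], public points are reweighted for this purpose. Private sampling in total variation was introduced in [21]. Multiple samples are treated for finite and Gaussian families in [8, 24], and a general private sampler appears in [1]. The closest goal is that of Awan and Cai [2], who use efficient private estimators [23] to build full-size synthetic samples in parametric models. They preserve an efficient estimator and give evidence that the joint law converges. Here the regression function is nonparametric, the marginal is known only through samples, and the optimal distance is determined.

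Several of our ingredients have precedents.

- Gaussian process noise for private functions is from [14].
- Swapping two half-samples to remove a pilot is Nussbaum's device [19]. Isometries between regression designs are used, without privacy, in [22].
- The recursion (2) is the leapfrog integrator, whose conserved quadratic form is classical.
- Resampling given a perturbed sufficient statistic is related to [4].
- The registers of Exchange are inspired by Creutz's demon [9], Burke's theorem [7] and the Gaussian fixed point walk [17]. Noise on many time scales comes from private continual counting [11, 13].
- The correlation bound at the end of Section 4 is in the style of fingerprinting arguments [6].

## 4 Proofs of the Main Theorems

Call a quantity *negligible* if it is $O(m^{-A})$ for every $A$. Put $\mu=1/(m\varepsilon^2)$. Then $\eta=\sqrt m\,\mu^r\ge m^{-1/2}$ and $m\mu\le\kappa^{-1}\lesssim m\mu$. For a pilot $\hat f$, write
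$$h=f_\rho-\hat f,\qquad D(h)=\sqrt m\,\mu\,\|(L_K+\mu I)^{-1/2}h\|_K .$$
We use the Cameron–Martin formula: the law of $G+v$ has density $\exp(\langle G,v\rangle-\|v\|^2/2)$ with respect to that of $G$. The two laws are at distance at most $\|v\|/2$.

The first lemma is composition for the Gaussian mechanism [5], which carries over to Hilbert spaces as in [14]. The second is Bernstein's inequality, from [15] for operators and from [18] for vectors.

**Lemma 4.1.** *Consider releases $v_t(\mathbf z)+G_t$, where $v_t$ may depend on earlier releases. Suppose that changing one record moves $v_t$ by at most a constant $a_t$, and that $\sum_ta_t^2\le\sigma^{-2}$. Then the sequence is $(\varepsilon/2,\delta/2)$-private.*

**Lemma 4.2.** *Let $Y_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators. Suppose $\|Y_i\|\le a$, $\|\sum\mathbb EY_i^2\|\le v$ and $\mathsf{Trace}\sum\mathbb EY_i^2\le m^2v$. With probability at least $1-m^{-10}$,*
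$$\Big\|\sum Y_i\Big\|\le C\big(\sqrt{v\log m}+a\log m\big).$$
*The same bound holds for independent centered Hilbert space vectors with $\|Y_i\|\le a$ and $\sum\mathbb E\|Y_i\|^2\le v$.*

### 4.1 The pilot

**Lemma 4.3.** *The pilot (1) is $(\varepsilon/2,\delta/2)$-private for fixed $\mathbf u$. Suppose $\eta\le1$, and that its two samples have laws $\rho^k$ and $\rho_X^k$, not necessarily independent. With probability at least $1-1/m$,*
$$\|h\|_K\lesssim\gamma,\qquad D(h)\lesssim\eta .$$

*Proof.* Changing one record moves $(d_i)_i$ by at most $2B/k$, which gives privacy.

Write $L=L_K$, $\hat L=L_K^{\mathbf u}$ and $\mu_0=\log^2m/m$. Note that $\eta\le1$ implies $\mu\le\lambda$. Apply Lemma 4.2 to the operators $(L+\mu_0)^{-1/2}(K_{u_i}\otimes K_{u_i}-L)(L+\mu_0)^{-1/2}$, with $a=1/\mu_0$ and $v=k/\mu_0$. This gives
$$\tfrac12(L+t)\preceq\hat L+t\preceq\tfrac32(L+t)\qquad\text{for all }t\ge\mu_0.\tag{5}$$
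Let $\Pi$ project onto the eigenfunctions used in (1). By (5) and $\mu_0=o(\lambda)$, its rank is at most the number of eigenvalues of $L$ that are at least $\lambda/2$. This number is at most $3\mathcal N(\lambda)$.

With $\bar d=\frac1k\sum_j[y_j]_BK_{x_j}$, we have
$$h=\big(I-(\hat L+\lambda)^{-1}\Pi\hat L\big)f_\rho+(\hat L+\lambda)^{-1}\Pi(\hat Lf_\rho-\bar d)-\tfrac{2B\sigma}k(\hat L+\lambda)^{-1}\Pi G .$$
By (A2), $\|(L+t)^{-1/2}f_\rho\|_K\le Rt^{r-1}$. So the first term has norm at most $2\sqrt\lambda\,\|(\hat L+\lambda)^{-1/2}f_\rho\|_K\le C\gamma$.

The second has norm at most $\sqrt{2/\lambda}\,\|(L+\lambda)^{-1/2}(\hat Lf_\rho-\bar d)\|_K$. Both $\hat Lf_\rho$ and $\bar d$ are i.i.d. averages with mean $Lf_\rho$, up to a negligible clipping bias. Lemma 4.2, applied to each, bounds this term by
$$\lesssim\sqrt{\mathcal N(\lambda)/(m\lambda)}+1/(m\lambda)\le C\gamma.$$
By the Gaussian tail bound, the third term is $\lesssim\lambda^{-s/2}/(m\varepsilon\lambda)=\gamma\sqrt{\mu/\lambda}\le\gamma$.

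Since $\mu\ge1/m$, (5) shows that the norms $\|(L+\mu)^{-1/2}\cdot\|_K$ and $\|(\hat L+\mu)^{-1/2}\cdot\|_K$ agree up to a factor $C\log m$. As $h=\Pi h+(I-\Pi)f_\rho$,
$$\|(\hat L+\mu)^{-1/2}h\|_K\le\lambda^{-1/2}\|h\|_K+\|(\hat L+\mu)^{-1/2}f_\rho\|_K\lesssim\lambda^{r-1}+\mu^{r-1}\le2\mu^{r-1}.$$
This gives $D(h)\lesssim\eta$. ∎

### 4.2 Algorithm Relabel

In this subsection and the next, $\hat f$ is fixed.

**Proposition 4.4.** *Relabel is $(\varepsilon/2,\delta/2)$-private. If $\|h\|_K\le1$, the distance of its output law from $\rho^k$ is $\lesssim\|h\|_K+D(h)+1/m$.*

*Proof. Privacy.* Regard both $p_t$ and $\sqrt{T/t}\,V_t$ as released. Given $p_1,\dots,p_t$, the $j$-th coordinate of $\mathbf e_t$ depends on the $j$-th record only. The squared sensitivities of the two releases are thus at most $2\tau B^2$ and $2\tau B^2T/t$. Their total is at most $2\kappa B^2(2+\log T)\le\sigma^{-2}$, so Lemma 4.1 applies.

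*The covariance.* Condition on $\mathbf x,\mathbf u$ and write $S=S_{\mathbf x}$. Replace the law $N(Sh,I)$ of $\mathbf e_0$ by $N(Sh,Q)$, where $Q=(I-\tau SS^T/2)^{-1}$. This costs at most $C\tau k\le C/m$ in total variation.

Consider (2) without clipping. The map $(\mathbf e_{t-1},G_t)\mapsto(\mathbf e_t,o_t)$ leaves unchanged the component of $G_t$ orthogonal to the $K_{x_j}$. On the remaining finite-dimensional space it is a product of three shears, so it preserves volume. There,
$$\|o_t\|^2-\|G_t\|^2=\langle o_t-G_t,o_t+G_t\rangle=\mathbf e_{t-1}^TQ^{-1}\mathbf e_{t-1}-\mathbf e_t^TQ^{-1}\mathbf e_t .$$
Hence the map preserves the product of $N(0,Q)$ and the standard Gaussian law. By induction, $\mathbf e_t$ has covariance $Q$, and the centered $o_t$ are independent standard Gaussians.

With $h_t^{\mathbf x}=(I-\tau S^TS)^th$, the means are
$$\mathbb E\mathbf e_t=Sh^{\mathbf x}_t,\qquad\mathbb Eo_t=o_t^{\mathbf x}:=(h^{\mathbf x}_{t-1}-h^{\mathbf x}_{t+1})/\sqrt{2\tau}.$$
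Each coordinate of $\mathbf e_t$ has mean in $[-1,1]$ and variance at most $2$. So clipping occurs with negligible probability.

Let $W$ multiply the $t$-th entry of a sequence by $\sqrt{1-t/T}$. The new labels minus $S_{\mathbf u}\hat f$ have law $N(\mathcal J^*Wo^{\mathbf x},I)$, whereas the target law is $N(S_{\mathbf u}h,I)$. It remains to bound the expected distance between these means.

*The mean.* Define $h_t^{\mathbf u},o_t^{\mathbf u}$ in the same way with $S_{\mathbf u}^TS_{\mathbf u}$, and $h_t^*,o_t^*$ with $\Sigma=kL_K$. Since $\mathcal JS_{\mathbf u}h=o^{\mathbf u}$ and $\|\mathcal J\|\le1$,
$$\|\mathcal J^*Wo^{\mathbf x}-S_{\mathbf u}h\|\le\|o^{\mathbf x}-o^*\|+\|o^{\mathbf u}-o^*\|+\|(I-W)o^*\|+\|(I-\mathcal J^*\mathcal J)S_{\mathbf u}h\|.\tag{6}$$

Put $v_t=h_t^{\mathbf x}-h_t^*$ and $r_t=(S^TS-\Sigma)h_t^*$. Then $v_0=0$ and $v_{t+1}=(I-\tau S^TS)v_t-\tau r_t$, so
$$v_{t+1}-v_t=-\tau r_t+\tau\sum_{i<t}\tau S^TS(I-\tau S^TS)^{t-1-i}r_i .$$
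In each eigendirection of $S^TS$, this is a convolution of $(\tau r_t)$ with a sequence of $\ell^1$ norm at most $2$. Moreover, $r_t$ is a centered i.i.d. sum, so $\mathbb E\|r_t\|_K^2\le\langle h_t^*,\Sigma h_t^*\rangle_K$. Therefore
$$\mathbb E\sum_{t\ge0}\|v_{t+1}-v_t\|_K^2\le4\tau^2\sum_{t\ge0}\langle h,\Sigma(I-\tau\Sigma)^{2t}h\rangle_K\le4\tau\|h\|_K^2 .$$
It follows that
$$\mathbb E\|o^{\mathbf x}-o^*\|^2\le8\|h\|_K^2,\qquad\mathbb E\|h_T^{\mathbf x}-h_T^*\|_K^2\le4\kappa\|h\|_K^2.\tag{7}$$
The same bounds hold for $\mathbf u$.

In an eigendirection of $\Sigma$ with eigenvalue $\zeta$, the square of the third term of (6) has multiplier at most
$$\sum_{t\le T}\frac{t^2}{T^2}\,2\tau\zeta^2(1-\tau\zeta)^{2t-2}\le\min\Big\{2\kappa\zeta^2,\frac4{\kappa^2\zeta}\Big\}\le\frac8{\kappa(1+\kappa\zeta)} .$$
Since $\kappa^{-1}\langle h,(I+\kappa\Sigma)^{-1}h\rangle_K\lesssim D(h)^2$, that term is $\lesssim D(h)$.

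By (3) and $\zeta(1-\tau\zeta)^{2T}\le1/\kappa$, the last term of (6) is at most $\tau k^{3/2}\|h\|_K+\kappa^{-1/2}\|h_T^{\mathbf u}\|_K$. Now use (7) and $\|h_T^*\|_K^2\le\langle h,(I+\kappa\Sigma)^{-1}h\rangle_K$. The expectation of this term is $\lesssim\|h\|_K+D(h)$. ∎

### 4.3 Algorithm Exchange

Let $P$ be the law of a proposal, and write $e=y-\hat f(x)$. Put $\theta=(h,-\frac12h\otimes h)\in\mathcal H$, so that
$$\langle\theta,\Phi(x,y)\rangle=[e]_Bh(x)-h(x)^2/2.$$
Let $\bar\rho$ be the probability measure proportional to $\exp\langle\theta,\Phi\rangle\,P$.

The function $\exp\langle\theta,\Phi\rangle$ equals $d\rho/dP$ where $|e|\le B$. If $\|h\|_K\le1$, both functions have negligible conditional $P$-integral over $|e|>B$, uniformly in $x$. In that case $\mathrm{TV}(\bar\rho,\rho)$ is negligible, and
$$\bar\rho_X\le2\rho_X,\qquad\bar L:=\int\mathbf 1_{|e|<B}\,K_x\otimes K_x\,d\bar\rho\succeq L_K/2.\tag{8}$$

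The *exact chain* is the process in which (E3) draws $z'$ from the law proportional to $\exp(\Lambda_t)P$. Its state consists of the queue and the registers. For $v\in\mathcal H$, let $\pi_v$ be the following law of the state. The queue has law $\bar\rho^k$, $U_0=v+\sqrt\kappa G_0$, and $U_l=\sqrt\kappa G_l$ for $l\ge1$, all independently. Write $\mathbb P_{t_0,v}$ for the exact chain started from $\pi_v$ just before step $t_0$.

The transition rule does not involve $\theta$. Nevertheless it preserves $\pi_\theta$.

**Lemma 4.5.** *The law $\pi_\theta$ is stationary for the exact chain.*

*Proof.* Step (E1) preserves $\pi_\theta$. Let $U$ and $U^+$ be the registers before and after (E2). By the Cameron–Martin formula, the density of $(z_t,U^+)$ with respect to $P\otimes\mathrm{Law}(U)$ is proportional to
$$\exp\langle\theta,\Phi(z)\rangle\cdot\exp\Big(\langle W_t-\theta,\Phi(z)\rangle-\tfrac{\kappa(J+1)}2\|\Phi(z)\|^2\Big)=\exp\Lambda_t(z).$$
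So $z'$ is drawn from the conditional law of $z_t$ given $U^+$. Hence $(z',(U_l^+-\kappa\Phi(z'))_l)$ has the law of $(z_t,U)$. The rest of the queue is independent of these variables. ∎

The registers influence the queue only through $(W_t)$, and they evolve linearly given the records removed and appended. Two perturbations with the same direct effect on $(W_t)$ therefore produce the same output, by induction on $t$. Adding $v$ to all registers in (E2) of step $j$ has direct effect $\ell_{t-j}v$ on $W_t$ for $t\ge j$, where $\ell_i=\sum_{l=0}^J\alpha_l^i$ and $0^0=1$.

**Lemma 4.6.**

1. *There are numbers $\omega_{l,i}$, for $1\le l\le J$ and $0\le i<2k$, with $\|\omega\|_2\le\log^3m$ and the following property. Adding $v$ to all registers at step $j$ has the same effect as adding $\kappa^{-1/2}\omega_{l,t-j}v$ to $G_{l,t}$ for all $l\ge1$ and $t\ge j$.*
2. *There is a sequence $(b_i)_{i\ge0}$ with the following properties. Adding $v$ to $U_0$ before step $t_0$ has the same effect as adding $b_{j-t_0}v$ to all registers at every step $j\ge t_0$. Convolution with $b$ has norm at most $1$ on $\ell^2$, and $\sup_{i\ge k/2}|b_i|$ is negligible.*

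*Proof.* For the first item we need
$$\ell_i=\sum_{l\ge1}\sum_{p=0}^i\sqrt{1-\alpha_l^2}\,\alpha_l^{i-p}\omega_{l,p}\qquad(i<2k).$$
Call $\|\omega\|_2$ the cost of such a representation. The sequence $\alpha_1^i$ has cost $1$. The identity
$$\alpha_l^i-\alpha^i=(\alpha_l-\alpha)\sum_{p=1}^i\alpha_l^{i-p}\alpha^{p-1}$$
represents $\alpha_l^i-\alpha^i$ at squared cost at most $(\alpha_l-\alpha)^2(1-\alpha_l^2)^{-1}\sum_{p<2k}\alpha^{2p}$. For $\alpha=\alpha_{l-1}$ and $l\ge2$, this is at most $1/2$. For $\alpha=1$ and $l=J$, it is at most $2k\,2^{1-J}\le4\log^3m$. By telescoping, $\ell$ has cost at most $(J+1)(J+2\log^{3/2}m)\le\log^3m$.

For the second item we need $\sum_{p\le i}\ell_{i-p}b_p=1$ for all $i$. This means
$$\hat b(\zeta):=\sum_ib_i\zeta^i=\Big(1+\sum_{l=1}^J\frac{1-\zeta}{1-\alpha_l\zeta}\Big)^{-1}.$$
Each summand is a real Möbius map. For $0\le\varrho\le2^{1-J}/(4J)$, its real part on the disc $|\zeta|\le1+\varrho$ is smallest at $\zeta=1+\varrho$. There it equals $-\varrho/(1-\alpha_l-\alpha_l\varrho)\ge-1/(2J)$.

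Taking $\varrho=0$ gives $|\hat b|\le1$ on the unit circle, which is the convolution bound. Taking the largest $\varrho$ gives $|\hat b|\le2$ on the larger disc, so $|b_i|\le2(1+\varrho)^{-i}$. Finally, $\varrho k\ge c\log^2m$. ∎

**Proposition 4.7.** *Exchange is $(\varepsilon/2,\delta/2)$-private. If $\|h\|_K\le\sqrt\kappa/2$, the distance of its output law from $\rho^k$ is $\lesssim\|h\|_K^2/\varepsilon+D(h)+1/m$.*

*Proof. Privacy.* Fix $\mathbf u$ and all randomness other than the $G_{l,t}$. A private record is used at a single step. Changing it adds a vector of norm at most $4B\kappa$ to all registers at that step. By Lemma 4.6(1), this amounts to a deterministic shift of $(G_{l,t})$ of norm at most $4B\sqrt\kappa\log^3m\le1/\sigma$. Lemma 4.1 applies.

*Reduction to the exact chain.* We have $\|\theta\|\le\sqrt\kappa$. At negligible cost, let the private records have law $\bar\rho^k$. A proposal is rejected with conditional probability at most $2w$, so the public points run out with negligible probability.

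With unlimited public points, (E3) draws from the law proportional to $\exp([\Lambda_t]_w)P$. Its distance from the exact draw is at most
$$\min\Big\{1,\ C\int(1+\exp\Lambda_t)\mathbf 1_{|\Lambda_t|>w}\,dP\Big\}.$$
Under $\mathbb P_{t_0,\theta}$ and for fixed $z$, Lemma 4.5 shows that $\Lambda_t(z)$ is a centered Gaussian of variance $O(\log^{-7}m)$ plus a term bounded by $C\log^{-4}m$. So this distance has negligible expectation.

The density of $\mathbb P_{t_0,0}$ with respect to $\mathbb P_{t_0,\theta}$ has second moment $\exp(\|\theta\|^2/\kappa)\le3$. By Cauchy–Schwarz, the expectation is negligible under $\mathbb P_{t_0,0}$ too. Coupling step by step, we may replace the algorithm by $\mathbb P_{t_0,0}$.

*Splitting the initial error.* Let $\varphi$ be the indicator of an event for the final queue, and put $p(v)=k_0^{-1}\sum_{t_0=1}^{k_0}\mathbb E_{t_0,v}\varphi$. By Lemma 4.5, $p(\theta)$ is the probability of that event under $\bar\rho^k$. We must bound $|p(\theta)-p(0)|$.

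Put $q=(\bar L+\mu)^{-1}h$ and $a=(\bar Lq,0)\in\mathcal H$. Then $\|a\|\le\sqrt\kappa$ and $\theta-a=(\mu q,-\frac12h\otimes h)$. With $\|\cdot\|_\rho$ the norm of $L^2(\rho_X)$, (8) gives
$$\tfrac12\|q\|_\rho^2+\mu\|q\|_K^2\le\langle h,(\bar L+\mu)^{-1}h\rangle_K\le2\|(L_K+\mu)^{-1/2}h\|_K^2.\tag{9}$$
Comparing the initial laws,
$$|p(\theta-a)-p(0)|\le\|\theta-a\|/\sqrt\kappa\lesssim D(h)+\|h\|_K^2/\varepsilon .\tag{10}$$
It remains to bound the derivative of $p(\theta-\zeta a)$ for $0\le\zeta\le1$.

*Moving the derivative onto the labels.* Put $Z_j=\sum_{l\ge1}\sum_{t\ge j}\omega_{l,t-j}G_{l,t}$, and abbreviate $\mathbb E'=\mathbb E_{t_0,\theta-\zeta a}$. Both parts of Lemma 4.6 and the Cameron–Martin formula give
$$\frac d{d\zeta}\mathbb E'\varphi=-\kappa^{-1/2}\sum_{j\ge t_0}b_{j-t_0}\,\mathbb E'[\varphi\langle a,Z_j\rangle].\tag{11}$$

For $t_0\le j\le k$, the record $z_j=(x_j,y_j)$ belongs to the initial queue. It is independent of all other sources of randomness, and acts only through $\kappa\Phi(z_j)$. With $e_j=y_j-\hat f(x_j)$, put
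$$\xi_j=-\partial_y\log\bar\rho(y_j|x_j)=e_j-h(x_j)\mathbf 1_{|e_j|<B},$$
$$a_j=q(x_j)\,\partial_y\Phi(z_j)=\big(q(x_j)\mathbf 1_{|e_j|<B}K_{x_j},\,0\big).$$
Then $\mathbb E[\xi_j|x_j]=0$, $\mathbb E[\xi_j^2|x_j]\le C$ and $\mathbb Ea_j=a$.

By Lemma 4.6(1), $\mathbb E'[\varphi|z_j]$ is Lipschitz in $y_j$, with derivative $\sqrt\kappa\,\mathbb E'[\varphi\langle\partial_y\Phi(z_j),Z_j\rangle|z_j]$ almost everywhere. Integration by parts in $y_j$ yields
$$\mathbb E'[\varphi\,q(x_j)\xi_j]=\sqrt\kappa\,\mathbb E'[\varphi\langle a_j,Z_j\rangle].$$
So (11) equals $-\sum_{j\ge t_0}b_{j-t_0}\mathbb E'[\varphi\,\Xi_j]$, where
$$\Xi_j=\begin{cases}\kappa^{-1}q(x_j)\xi_j+\kappa^{-1/2}\langle a-a_j,Z_j\rangle,&j\le k,\\ \kappa^{-1/2}\langle a,Z_j\rangle,&j>k.\end{cases}$$
For $j\le k$ we have $\mathbb E\,\Xi_j^2\le C\kappa^{-2}\|q\|_\rho^2$. For $j>k$ we have $\mathbb E\,\Xi_j^2\le\log^6m$.

*Averaging over the starting time.* We realize all starting times on the single stationary chain $\mathbb P_{1,\theta}$. Let $F_{t_0}$ be the density $d\pi_{\theta-\zeta a}/d\pi_\theta$, evaluated just before step $t_0$. It depends only on the value of $U_0$ at that moment, and $\mathbb EF_{t_0}^2\le3$. By Lemma 4.5 and the Markov property, $\mathbb E'[\varphi\,\Xi_j]=\mathbb E_{1,\theta}[F_{t_0}\varphi\,\Xi_j]$ for $j\ge t_0$. Hence
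$$\frac d{d\zeta}p(\theta-\zeta a)=-\mathbb E_{1,\theta}\Big[\varphi\sum_j\beta_j\Xi_j\Big],\qquad\beta_j=\frac1{k_0}\sum_{t_0\le\min\{j,k_0\}}b_{j-t_0}F_{t_0}.$$

By Lemma 4.6(2), the terms with $j>k$ are negligible, and
$$\sum_j\mathbb E\beta_j^2\le k_0^{-2}\sum_{t_0}\mathbb EF_{t_0}^2\le3/k_0.$$
For $j\le k$, the variable $\beta_j$ is determined by the registers before step $j$, so it is independent of $(z_j,Z_j)$. For $i<j\le k$, the record $z_j$ is independent of $(\beta_i,\Xi_i,\beta_j,Z_j)$, and $\Xi_j$ has mean zero in $z_j$. The terms $\beta_j\Xi_j$ with $j\le k$ are therefore orthogonal. By (9),
$$\Big|\frac d{d\zeta}p(\theta-\zeta a)\Big|\le\frac{C\|q\|_\rho}{\kappa\sqrt{k_0}}+\frac1m\lesssim D(h)+\frac1m .$$
Together with (10), this proves the proposition. ∎

*Proof of Theorem 2.1.* A record of $\mathbf z_2$ enters one $(\varepsilon/2,\delta/2)$-private routine, and a record of $\mathbf z_1$ enters two. By composition, the mechanism is $(\varepsilon,\delta)$-private. For accuracy we may assume that $\eta\le1$ and that the bound on $\|h\|_K$ in Lemma 4.3 is at most $1$, since otherwise the claims are trivial.

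First use Relabel. Condition on $(\mathbf z_1,\mathbf u_1)$ and the first pilot. By Lemma 4.3 and Proposition 4.4, at a cost $\lesssim\eta+\gamma$ we may replace $\tilde{\mathbf z}_2$ by a true sample independent of $(\mathbf z_1,\mathbf u_1)$. After this replacement, the second pilot satisfies Lemma 4.3 and is independent of $(\mathbf z_1,\mathbf u_1)$. Conditioning on it and on $\tilde{\mathbf z}_2$, we apply Proposition 4.4 again. This gives $\Delta(\mathcal M)\lesssim\eta+\gamma$.

Now let $n\ge m+m/\log m$. If the bound on $\|h\|_K$ in Lemma 4.3 is at most $\sqrt\kappa/2$, use Exchange. The same argument with Proposition 4.7 gives $\Delta(\mathcal M)\lesssim\eta+\gamma^2/\varepsilon$. Otherwise $\varepsilon\lesssim\gamma$, so $\gamma\lesssim\gamma^2/\varepsilon$ and Relabel already has the required accuracy. ∎

### 4.4 Lower bounds

Let $\mathcal M$ be $(\varepsilon,\delta)$-private, write $\Delta=\Delta(\mathcal M)$, and suppress $\mathbf u$ in the notation. Suppose $|\varphi|\le a$ and that $\mathbf z,\mathbf z'$ differ in one record. Applying privacy to the positive and negative parts of $\varphi$ gives
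$$|\mathbb E\varphi(\mathcal M(\mathbf z))-\mathbb E\varphi(\mathcal M(\mathbf z'))|\le2\varepsilon\,\mathbb E|\varphi(\mathcal M(\mathbf z'))|+2a\delta.\tag{12}$$
Write $\mathbf z^{(j)}$ for $\mathbf z$ with its $j$-th record replaced by an independent copy.

Every problem on a finite input space $X_0$ has a *tagged version* on $X_0\times[0,1]$. For each $x\in X_0$, draw $m^3$ independent uniform tags once and for all. An input is then an original input together with a uniformly chosen one of its tags. The kernel and the labels ignore the tags, so (A1)–(A3) are unaffected. Probabilities below include the draw of the tags.

**Lemma 4.8.** *In a tagged problem with $n\le m$, the synthetic inputs are $m$ distinct entries of $\mathbf u$ with probability at least $1-\Delta-8/m$.*

*Proof.* Real inputs are distinct points of the support with probability at least $1-1/m$. So synthetic inputs are too, with probability at least $1-\Delta-1/m$.

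Given the data, the unobserved tags are still uniform. Almost surely, the output contains none of them. In particular, $\mathcal M(\mathbf z^{(j)})$ can contain the input $x_j$ only if $x_j$ coincides with one of the at most $2m$ inputs it has seen. This has probability at most $2/m^2$. By privacy, $\mathcal M(\mathbf z)$ contains $x_j$ with probability at most $2e/m^2+\delta\le7/m^2$. Sum over $j$. ∎

**Lemma 4.9.** *For $X=\{0,1\}$ and $K(x,x')=xx'$, we have $\Delta\ge c\min\{1,\eta\}$, even if $\rho_X$ is known.*

*Proof.* Increasing $\varepsilon$ if necessary, assume $\eta\le1$. Let $\nu=c_1/\varepsilon^2$, where $c_1\le1$ is a small absolute constant. Put $p=\nu/m\le1$ and $a=p^{r-1/2}\le1$. Then $a\sqrt\nu=c_1^r\eta\le1$. Let $\rho_\pm$ have $\rho_X(\{1\})=p$ and regression functions $\pm ax$. Both satisfy (A1)–(A3). We may assume $\Delta\le\nu$, since $\nu\ge c_1$.

Take $\varphi(\mathbf z)=\mathrm{sign}(\sum_jx_jy_j)$, with $\mathrm{sign}(0)=0$. By the Paley–Zygmund inequality, the number of inputs equal to $1$ is at least $\max\{1,\nu/2\}$ with probability at least $\nu/(4+4\nu)$. Hence the means of $\varphi$ under $\rho_+^m$ and $\rho_-^m$ differ by at least $c_2a\min\{\nu,\sqrt\nu\}$, where $c_2>0$ is absolute.

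Now pass from $\rho_+^m$ to $\rho_-^m$ one record at a time. Since $\mathrm{TV}(\rho_+,\rho_-)\le pa$, every intermediate law gives
$$\mathbb E|\varphi(\tilde{\mathbf z})|\le\min\{1,\nu+\Delta+\nu a\}\le3\min\{1,\nu\}.$$
By (12), conditioning on one record moves $\mathbb E\varphi(\tilde{\mathbf z})$ by at most $6\varepsilon\min\{1,\nu\}+2\delta$. Each replacement therefore changes $\mathbb E\varphi(\tilde{\mathbf z})$ by at most $2pa$ times this amount. The total change is at most $(12\sqrt{c_1}+4/m)\,a\min\{\nu,\sqrt\nu\}$.

For small $c_1$ we conclude that $4\Delta\ge\frac12c_2a\min\{\nu,\sqrt\nu\}\ge c\eta$. ∎

The remaining terms have a different origin. The Gram matrix of a real sample determines the posterior covariance of $f_\rho$. A synthetic sample whose Gram matrix is poorly correlated with the private one therefore claims too much precision in some directions.

Let $r>1/2$ and $2^{-8}\le\nu\le\gamma^{-2}$. Put $N=\lfloor\lambda^{-s}\rfloor$ and $p=\nu N^2/m$. Then $\gamma^2/2\le N/(m\lambda)\le\gamma^2$, and so $p\le N\lambda\le1$. Use the linear kernel and the following law on $\mathbb R^N$:

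- with probability $1-N\lambda$, $x=0$;
- with probability $N\lambda-p$, $x$ is a uniformly chosen basis vector $e_i$;
- with probability $p$, $x=(e_i\pm e_{i'})/\sqrt2$, with a uniform pair $i<i'$ and a uniform sign.

Then $L_K=\lambda I$, and (A1) holds. Draw the regression vector $f$ from $N(0,I/(2m\lambda))$. It satisfies (A2) except with probability $e^{-cN}$, which is negligible.

Let $O(x)$ be the off-diagonal part of $xx^T$. It has mean zero. For a symmetric matrix $Y$ with zero diagonal,
$$\mathbb E\langle Y,O(x)\rangle^2=\frac{p\|Y\|_{\mathsf{HS}}^2}{N(N-1)},\qquad\mathbb E|\langle Y,O(x)\rangle|\le\frac{2p\|Y\|_{\mathsf{HS}}}N.\tag{13}$$
For a sample $\mathbf w$, let $A(\mathbf w)$ be the sum of $O(x)$ over its inputs. For the private sample, let $H=\sum_jx_jx_j^T-m\lambda I$. By Lemma 4.2, there is an event $\mathcal G$, depending only on $\mathbf z$ and of probability at least $1-3m^{-10}$, on which
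$$\|A(\mathbf z)\|\le b:=C\sqrt{\nu N\log m},\qquad\|H\|\le C\sqrt{m\lambda\log m},\qquad|\mathsf{Trace}\,H|\le C\sqrt{Nm\lambda\log m}.$$
Let $A'(\mathbf w)=A(\mathbf w)$ if $\|A(\mathbf w)\|\le b$ and $\|A(\mathbf w)\|_{\mathsf{HS}}^2\le\nu N^2$. Otherwise let $A'(\mathbf w)=0$.

**Lemma 4.10.** *In this problem or its tagged version, suppose $\mathbb E\langle A'(\tilde{\mathbf z}),A(\mathbf z)\rangle\le\nu N^2/3$. Then $\Delta\ge c\sqrt\nu\,\gamma^2/\log m$.*

*Proof.* Put $v=1/(3m\lambda)$ and $\beta=(N\log m)^{-1/2}$, and let
$$\Gamma=v\beta\nu N^2/b\asymp\sqrt\nu\,\gamma^2/\log m .$$
Note that $1/m\le\Gamma\le C\gamma$, and that $\gamma$ and $1/N$ are polynomially small in $m$.

Given $\mathbf z$, the law of $f$ is $N(\bar f(\mathbf z),vQ)$, where $\bar f$ is the posterior mean and $Q=(I+vH)^{-1}\preceq\frac32I$. Conditioning also on $\tilde{\mathbf z}$ does not change this law.

For a sample $\mathbf w$, let $M=\beta(I+A'(\mathbf w)/b)$, so that $0\preceq M\preceq2\beta I$. With $\xi=(f-\bar f(\mathbf w))/\sqrt v$, define
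$$\psi(f,\mathbf w)=\det(I-M)^{-1/2}\exp\big(-\tfrac12\xi^TM(I-M)^{-1}\xi\big).$$
The Gaussian integral of this function is largest when $\xi$ is centered. So for each $\mathbf w$,
$$\mathbb E[\psi(f,\mathbf w)\,|\,\mathbf z]\le\Theta(\mathbf w,\mathbf z):=\det\big(I+M(Q-I)\big)^{-1/2},\tag{14}$$
with equality when $\mathbf w=\mathbf z$.

*Expansion of $\Theta$.* We have $Q-I=-vH+v^2HQH$. On $\mathcal G$, $v^2\|H\|_{\mathsf{HS}}^2\le C\gamma^2\log m$. Expanding the determinant gives
$$\log\Theta=\frac{v\beta}2\mathsf{Trace}\,H+\frac{v\beta}{2b}\langle A'(\mathbf w),A(\mathbf z)\rangle+O(\beta\gamma^2\log m).$$
The remainder is $o(\Gamma)$. The first term is $O(\sqrt v)=O(\gamma/\sqrt N)$, and the second is $O(v\beta Nb)=O(\Gamma\log m)$. Both have square $o(\Gamma)$. Thus on $\mathcal G$, uniformly in $\mathbf w$,
$$\Theta(\mathbf w,\mathbf z)=1+\frac{v\beta}2\mathsf{Trace}\,H+\frac{v\beta}{2b}\langle A'(\mathbf w),A(\mathbf z)\rangle+o(\Gamma).\tag{15}$$

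*Truncation of $\psi$.* The eigenvalues of $M(I-M)^{-1}Q$ lie in $[0,6\beta]$. For $\zeta\ge0$ and $t\ge1$, we have $\log(1+t\zeta)\ge t\log(1+\zeta)-t^2\zeta^2/2$. With $t=\log m$, this gives on $\mathcal G$
$$\mathbb E[\psi(f,\mathbf z)^t\,|\,\mathbf z]\le\Theta(\mathbf z,\mathbf z)^t\exp(9t^2\beta^2N)\le m^{10}.$$
Put $\bar\psi=\min\{\psi,e^{13}\}$. Since $\psi-\bar\psi\le e^{-13(t-1)}\psi^t$, truncation lowers the conditional mean of $\psi(f,\mathbf z)$ by $O(m^{-3})$ on $\mathcal G$.

*Comparison.* Combine this with (14) and (15). The event $\mathcal G^c$ contributes $o(\Gamma)$, because $|\langle A'(\mathbf w),A(\mathbf z)\rangle|\le mb$ always. We obtain
$$\mathbb E\bar\psi(f,\mathbf z)-\mathbb E\bar\psi(f,\tilde{\mathbf z})\ge\frac{v\beta}{2b}\Big(\mathbb E\|A'(\mathbf z)\|_{\mathsf{HS}}^2-\mathbb E\langle A'(\tilde{\mathbf z}),A(\mathbf z)\rangle\Big)-o(\Gamma).$$
By (13), $\|A(\mathbf z)\|_{\mathsf{HS}}^2$ has mean $mp/2=\nu N^2/2$ and variance $O(mp+(mp)^2/N^2)$. Chebyshev's inequality gives $\mathbb E\|A'(\mathbf z)\|_{\mathsf{HS}}^2\ge(\frac12-o(1))\nu N^2$. So the right side is at least $(\frac1{12}-o(1))\Gamma$. The left side is at most $e^{13}(\Delta+e^{-cN})$. ∎

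*Proof of Theorem 2.2.* If $n<m$, the event in Lemma 4.8 is impossible, so $\Delta\ge1-8/m$.

For the other two bounds it suffices to treat each summand separately. Lemma 4.9 gives the term $\eta$. It also settles the case $r=1/2$, where $\eta\ge1$. Assume from now on that $r>1/2$.

*The case $n=m$.* Take $\nu=\gamma^{-2}$ in the tagged problem, and assume $\Delta\le1/10$. By Lemma 4.8, the synthetic inputs are a permutation of $\mathbf u$ outside an event of probability at most $1/8$. When they are,
$$|\langle A'(\tilde{\mathbf z}),A(\mathbf z)\rangle|\le|\langle A(\mathbf u),A(\mathbf z)\rangle|.$$
The right side has mean $O(\nu N)$, by (13) and independence. By Cauchy–Schwarz, the exceptional event contributes at most
$$\sqrt\nu N\cdot(\nu N^2/2)^{1/2}\cdot8^{-1/2}=\nu N^2/4.$$
Lemma 4.10 gives $\Delta\ge c\gamma/\log m$.

*Arbitrary $n$.* If $\varepsilon\le\gamma$, then $\eta=\gamma^s(\gamma/\varepsilon)^{2r}\ge\gamma^2/\varepsilon$, and Lemma 4.9 suffices. Otherwise take $\nu=(16\varepsilon)^{-2}$ in the untagged problem, whose marginal is fixed and may be given to the mechanism.

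The input $x_j$ is independent of $\mathcal M(\mathbf z^{(j)})$, so $\langle A'(\mathcal M(\mathbf z^{(j)})),O(x_j)\rangle$ has mean zero. By (13), its mean absolute value is at most $2p\sqrt\nu$. Apply (12) conditionally on $\mathbf z$ and $\mathbf z^{(j)}$, and sum over $j$:
$$\mathbb E\langle A'(\tilde{\mathbf z}),A(\mathbf z)\rangle\le m\big(4\varepsilon p\sqrt\nu+2b\delta\big)=\nu N^2/4+2mb\delta\le\nu N^2/3 .$$
Lemma 4.10 gives $\Delta\ge c\gamma^2/(\varepsilon\log m)$. ∎
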